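# Markov Multivariate Matérn Models – The Price of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, the multivariate Matérn models of Yarger, Stoev and Hsing can be Markov and asymmetric while keeping exact Matérn marginals. We determine how much of this survives in dimension $d\ge2$, among all stationary Gaussian fields with uniformly positive definite coherence. Call two components *twins* if they share a range and their smoothness parameters differ by an even integer. Without twins, every Markov field with Matérn marginals belongs to the symmetric class of Bolin and Wallin. We prove two sharp lower bounds on the cost of leaving that class. First, for two components that are not twins and whose coherence peaks at frequency zero, the slabs that make opposite half-spaces conditionally independent must be as wide as the mean lag of the cross-covariance. A version for any number of components holds up to an explicit cap. Second, for distinct ranges and integer orders, a Markov field with asymmetry $\alpha$ must miss the Matérn spectra by a relative error at least of order $\alpha^{m_*}$, with an explicit and optimal exponent. For twins we classify all bivariate Markov models, and find asymmetric ones in every dimension.

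## 1. Introduction and main ideas

Two properties are much in demand for multivariate spatial models. One is the Markov property, which underlies the sparse computations of the stochastic partial differential equation (SPDE) approach (Lindgren et al., 2011). The other is asymmetry of the cross-covariances (Li and Zhang, 2011). Yarger, Stoev and Hsing (2023), henceforth YSH, obtain asymmetric models with Matérn marginals by factoring the spectral density. Their Section 7.1 sketches an SPDE interpretation on the line and leaves higher dimensions open. We show that the obstacle in higher dimensions is not particular to their construction, and we measure its size.

Let $Y=(Y_j)_{j=1}^p$, $p\ge2$, be a zero-mean stationary Gaussian field on $\mathbb R^d$ with values in $\mathbb R^p$. Write
$$C(h)=\mathbb E[Y(h)Y(0)^\top]=\int_{\mathbb R^d}e^{i\langle h,x\rangle}f(x)\,dx ,$$
so that $f(x)$ is Hermitian and $f(-x)=\overline{f(x)}$. The field is *symmetric* if $C(h)=C(-h)$ for all $h$, that is, if $f$ is real. Given inverse ranges $a_j>0$ and smoothness parameters $\nu_j>0$, put
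$$m_j=\nu_j+d/2,\qquad L_j(x)=a_j^2+\|x\|^2,\qquad P_j=L_j^{m_j}.$$
We call $m_j$ the *order* of $Y_j$. After rescaling the components, $Y$ has *Matérn marginals* if $f_{jj}=1/P_j$ for all $j$. No form is assumed for the cross-covariances. Set
$$R_{jk}=\frac{f_{jk}}{\sqrt{f_{jj}f_{kk}}},\qquad K=R^{-1},\qquad Q=f^{-1}.$$
The matrix $R$ is the *coherence*. We call $Y$ *nondegenerate* if $R\succeq\lambda I_p$ almost everywhere for some $\lambda>0$. For $p=2$ we write $\gamma=R_{12}$, and nondegeneracy means $\operatorname{ess\,sup}|\gamma|<1$. The fields we consider are Markov exactly when $Q$ is a polynomial (Proposition 2.2).

Take first $d=1$ and integer orders. The YSH model with a real positive definite correlation matrix $\Sigma$ has
$$Q_{jk}(x)=(a_j-ix)^{m_j}\,(\Sigma^{-1})_{jk}\,(a_k+ix)^{m_k}.\tag{1.1}$$
It is nondegenerate and Markov. It is asymmetric as soon as two correlated components have different ranges.

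To see the main idea, let $Y$ be any nondegenerate bivariate Markov field with Matérn marginals, integer orders and $a_1\neq a_2$. With $g=1/(1-|\gamma|^2)$, we have
$$Q_{11}=gP_1,\qquad Q_{22}=gP_2,\qquad |Q_{12}|^2=g(g-1)P_1P_2.\tag{1.2}$$
Since $P_1$ and $P_2$ are coprime, $g$ is a bounded polynomial and hence a constant. On the line, $Q_{12}$ can take one of the two factors of $L_j=(a_j+ix)(a_j-ix)$ and leave the other to its conjugate, as in (1.1). For $d\ge2$ the polynomial $L_j$ is irreducible, so $Q_{12}$ is a constant multiple of $\sqrt{P_1P_2}$ and the field is symmetric.

We extend this observation to any number of components and make it quantitative. Components $j\ne k$ are **twins** if $a_j=a_k$ and $\nu_j-\nu_k\in2\mathbb Z$. For nondegenerate fields in dimension $d\ge2$, our results are as follows.

- **Rigidity.** For integer orders, an asymmetric Markov field with prescribed Matérn marginals exists if and only if two components are twins. Without twins, we list all the Markov fields (Corollary 3.3 and Theorem 4.1).
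- **The cost in locality.** With Matérn marginals and no twins, the variation of the coherence bounds the range of the precision operator from below, up to a cap when $p\ge3$. The constant is optimal when two orders are even (Theorem 3.2).
- **The cost in the marginals.** For distinct ranges, integer orders and fixed $\lambda<1$, consider the Markov fields whose marginal spectra are Matérn up to a small relative error $\eta$. Their largest asymmetry is of exact order $\eta^{1/m_*}$. Here $m_*$ is the largest even order if at least two orders are even, and $m_*=2$ otherwise (Theorem 5.1).

Section 2 reviews the Markov property and earlier work. Section 3 treats exact marginals, Section 4 constructs the exceptional models, and Section 5 treats approximate marginals. Section 6 lists what remains open. From now on, $d\ge2$.

## 2. The Markov property and multivariate Matérn models – an overview

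### 2.1 The Markov width

**Definition 2.1.** The *Markov width* $w(Y)\in[0,\infty]$ is the infimum of the $\delta>0$ with the following property. For every unit vector $u$, the restrictions of $Y$ to $\{\langle s,u\rangle\le0\}$ and $\{\langle s,u\rangle\ge\delta\}$ are conditionally independent given its restriction to the slab $\{0\le\langle s,u\rangle\le\delta\}$. We call $Y$ *Markov* if $w(Y)=0$.

The next result is a version of the classical criterion of Pitt (1971), Künsch (1979) and Rozanov (1982). Appendix A proves it in the form we need.

**Proposition 2.2.** *Suppose that $f$ is bounded and almost everywhere invertible, and that $Q$ is polynomially bounded. Let $q$ be the tempered distribution with Fourier transform $Q$. Then $w(Y)$ is the radius of the smallest closed ball about the origin that contains the support of $q$. In particular, $Y$ is Markov if and only if $Q$ is a polynomial.*

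Nondegenerate fields with Matérn marginals satisfy these hypotheses. If $w=w(Y)<\infty$, the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1) extends $Q$ to an entire function on $\mathbb C^d$ with
$$\|Q(z)\|\le c\,(1+\|z\|)^Ne^{w\|\Im z\|}\tag{2.1}$$
for some $c$ and $N$. We then use the continuous versions of $f$, $R$ and $K$.

We also need two facts about an entire function $F$ of one variable that has exponential type at most $\tau$ and satisfies $|F|\le M$ on $\mathbb R$:
$$|F(t)|\le Me^{\tau|\Im t|}\quad(t\in\mathbb C),\qquad |F'(t)|\le M\tau\quad(t\in\mathbb R).\tag{2.2}$$
The second is Bernstein's inequality (Boas, 1954, Theorems 6.2.4 and 11.1.2).

### 2.2 Comparison with existing models

- **SPDE systems.** Hu et al. (2013) couple Matérn-type operators, which gives marginals that need not be Matérn. The closest work to ours is Bolin and Wallin (2020). They construct systems with exact Matérn marginals, namely the fields with constant real $R$. We prove that without twins there are no other nondegenerate Markov solutions.
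- **Asymmetric models.** Li and Zhang (2011) translate the components of a symmetric field. We show that this device attains our lower bound on the width. Yarger (2026) develops the sign-multiplier construction of YSH further.
- **Other conditional independences.** Peruzzi (2026) studies conditional independence between variables, and Dey et al. (2026) build operator systems on graphs. Our question concerns conditional independence between regions of $\mathbb R^d$.

We know of no earlier necessary condition or lower bound for this problem.

**Remark 2.3 (The spatial YSH models).** The YSH models with a directional density have, in polar coordinates,
$$R_{jk}(r\theta)=\rho_{jk}(\theta)e^{-i\varphi(\theta)\psi(r)},\qquad \psi(r)=m_j\arctan(r/a_j)-m_k\arctan(r/a_k),$$
where $\varphi(\theta)=\pm1$. Suppose such a model is nondegenerate, with Matérn marginals and finite width. Continuity at the origin gives $\rho_{jk}(\theta)=R_{jk}(0)\in\mathbb R$ almost everywhere. Then $R_{jk}$ takes at most two values on each sphere about the origin. By connectedness it is constant on the sphere, and so it is real, because $R_{jk}(-x)=\overline{R_{jk}(x)}$. Thus the asymmetric models of this kind all have infinite width.

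## 3. Models with exact Matérn marginals

In this section $Y$ is nondegenerate, has Matérn marginals, and has no twins. Let $\lambda$ be the essential infimum of the smallest eigenvalue of $R$, and $\Lambda$ the essential supremum of the largest. Define
$$M=\frac12\Big(\frac1\lambda-\frac1\Lambda\Big),\qquad \kappa=\frac{\operatorname{ess\,inf}\det R}{\operatorname{ess\,sup}\det R}\in[\lambda^p,1],\qquad w_0=\frac{1}{p\max_ja_j}\log\frac{1+\kappa}{1-\kappa}.$$
We take $w_0=\infty$ if $\kappa=1$, **and also whenever $p=2$**. Let $\epsilon_j=1$ if $m_j$ is an odd integer, and $\epsilon_j=0$ otherwise.

### 3.1 Divisibility of the precision

For $a>0$, let $L(z)=a^2+z^\top z$ and $V=\{z\in\mathbb C^d:L(z)=0\}$. The gradient of $L$ does not vanish on $V$, so $V$ is a complex manifold. A point $\xi+i\zeta$ lies in $V$ exactly when $\xi\perp\zeta$ and $\|\zeta\|^2=a^2+\|\xi\|^2$. Hence $V$ is homeomorphic to the tangent bundle of the unit sphere in $\mathbb R^d$, and **$V$ is connected because $d\ge2$**.

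For an entire function $F\not\equiv0$, let $v(F)$ be the largest $n$ for which $F/L^n$ is entire, and put $v(0)=\infty$. An entire function is divisible by $L$ if and only if it vanishes on $V$. The identity theorem on $V$ therefore gives $v(FG)=v(F)+v(G)$.

So $v$ is a valuation on the field of quotients of entire functions. It extends to the field obtained by adjoining $\sqrt L$, through
$$v(F+G\sqrt L)=\min\{v(F),\,v(G)+\tfrac12\}.$$
Put $F^\#(z)=\overline{F(\bar z)}$ and $(\sqrt L)^\#=\sqrt L$. Since $L^\#=L$, we have $v(F^\#)=v(F)$. We call a matrix *integral* if $v\ge0$ on all its entries.

**Proposition 3.1.** *If $w=w(Y)<w_0$, then all orders are integers, each $K_{jj}$ is entire, and*
$$K_{jk}=E_{jk}\,L_j^{\epsilon_j/2}L_k^{\epsilon_k/2}\qquad(j\ne k)$$
*for some entire functions $E_{jk}$.*

*Proof.* By (2.1), $f=Q^{-1}$ is meromorphic along each coordinate axis. There the logarithmic derivative of $f_{jj}$ is $-2m_jt/(a_j^2+t^2)$. Its residue $-m_j$ at $t=ia_j$ must be an integer.

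Fix $a\in\{a_1,\dots,a_p\}$, with $L$ and $v$ as above. Let $\mathcal I=\{j:a_j=a\}$, and let $\mathcal J$ be its complement. As there are no twins, $\mathcal I$ consists of one index, or of two indices whose orders have opposite parity. Put $n_j=m_j/2$ on $\mathcal I$ and $n_j=0$ on $\mathcal J$, and define
$$S=\operatorname{diag}(L^{n_j}),\qquad G=SfS,\qquad H=G^{-1}=S^{-1}QS^{-1}.$$
For $k\in\mathcal J$, the polynomial $L_k$ is a nonzero constant on $V$. It follows that
$$v(G_{kk})=0\ \text{ for all }k,\qquad v(G_{jk})=v(G_{kj})\in(n_j+n_k+\mathbb Z)\cup\{\infty\}.$$
Moreover, $H_{\mathcal{JJ}}=Q_{\mathcal{JJ}}$ is integral, and $v(\det H)=v(\det K)$, where $\det K=\det Q/\prod_jP_j$.

*Step 1: $\det K$ is entire.* If $|\mathcal I|=1$, then $v(\det G_{\mathcal{II}})=0$. If $\mathcal I=\{j,k\}$, then $v(G_{jk}G_{kj})$ is odd or infinite, so
$$v(\det G_{\mathcal{II}})=\min\{0,2v(G_{jk})\}\le0.\tag{3.1}$$
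Jacobi's identity reads
$$\det H_{\mathcal{JJ}}=\det H\cdot\det G_{\mathcal{II}},\tag{3.2}$$
and gives $v(\det K)\ge0$. This holds for every $a$, and quadrics with different $a$ are disjoint. Hence $\det K$ is entire.

We now claim that
$$v(Q_{jk})\ge n_j+n_k\quad\text{for all }j,k.\tag{3.3}$$
For $p=2$, this follows from (1.2), because $g=\det K$ is entire and $v(Q_{12}Q_{12}^\#)=2v(Q_{12})$. Let $p\ge3$.

*Step 2: $v(\det K)=0$.* Take a real unit vector $u$. By (2.1), the entire function $t\mapsto\det K(tu)$ has exponential type at most $pw$. On $\mathbb R$ its values lie in an interval $[\kappa b,b]$ with $b>0$. By (2.2) and $w<w_0$,
$$\Big|\det K(iau)-\frac{1+\kappa}2\,b\Big|\le\frac{1-\kappa}2\,b\,e^{pwa}<\frac{1+\kappa}2\,b .$$
Thus $\det K$ does not vanish at the point $iau\in V$.

*Step 3: $H$ is integral.* By Step 2, (3.1) and (3.2), both $\det H_{\mathcal{JJ}}$ and $\det G_{\mathcal{II}}$ have valuation zero. So $H_{\mathcal{JJ}}^{-1}$ is integral. If $\mathcal I=\{j,k\}$, then $v(G_{jk})>0$. In either case $G_{\mathcal{II}}^{-1}$ has valuation zero on the diagonal and positive valuation off it. Now use the Schur complement
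$$H_{\mathcal{JJ}}^{-1}=G_{\mathcal{JJ}}-G_{\mathcal{JI}}G_{\mathcal{II}}^{-1}G_{\mathcal{IJ}}.\tag{3.4}$$
Its diagonal shows that, for each $l\in\mathcal J$,
$$v\Big(\sum_{j,k\in\mathcal I}G_{lj}\,(G_{\mathcal{II}}^{-1})_{jk}\,G_{kl}\Big)\ge0 .$$
If $|\mathcal I|=2$, the two numbers $v(G_{jl})$, $j\in\mathcal I$, differ by parity unless both are infinite. So either every term vanishes, or exactly one term has the least valuation, namely $2\min_{j\in\mathcal I}v(G_{jl})$. This minimum is therefore nonnegative.

Hence $G_{\mathcal{IJ}}$ and $G_{\mathcal{JI}}$ are integral, and by (3.4) so is $G$. Since $v(\det G)=0$, its inverse $H$ is integral. This is (3.3).

The valuation $v(Q_{jk})$ is an integer or infinite. Applying (3.3) for every $a$, we find that $P_j$ divides $Q_{jj}$, and that $L_j^{(m_j+\epsilon_j)/2}L_k^{(m_k+\epsilon_k)/2}$ divides $Q_{jk}$ for $j\ne k$. Since $K_{jk}=Q_{jk}/\sqrt{P_jP_k}$, the result follows. ∎

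### 3.2 A lower bound on the width

**Theorem 3.2.** *Let $Y$ be nondegenerate, with Matérn marginals and no twins. If $w(Y)<w_0$, then $K$ is smooth, and for all $x\in\mathbb R^d$, all unit vectors $u$ and all $j\ne k$,*
$$\|\partial_uK(x)\|_{\rm op}\le M\,w(Y),\tag{3.5}$$
$$\|\nabla K_{jk}(0)\|+\Big(\frac{\epsilon_j}{a_j}+\frac{\epsilon_k}{a_k}\Big)|K_{jk}(0)|\le M\,w(Y).\tag{3.6}$$
*If all orders are integers and at least two are even, both inequalities are attained for every positive value of the width.*

*Proof.* The square roots in Proposition 3.1 prevent a direct use of Bernstein's inequality. We remove them by applying the YSH factorization along one line at a time.

Parametrize a line as $x_\perp+tu$ with $x_\perp\perp u$. On it, $L_j=b_j^2+t^2$, where $b_j^2=a_j^2+\|x_\perp\|^2$. Choose signs $\omega_j=\pm1$ and consider the unitary matrix
$$U(t)=\operatorname{diag}\Big\{\Big(\frac{b_j+i\omega_jt}{\sqrt{b_j^2+t^2}}\Big)^{\epsilon_j}\Big\}.$$
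The matrix $UKU^*$ has diagonal entries $K_{jj}$ and off-diagonal entries
$$E_{jk}\,(b_j+i\omega_jt)^{\epsilon_j}(b_k-i\omega_kt)^{\epsilon_k}.$$
These are entire in $t$, and each is $Q_{jk}$ times a rational function. By (2.1) they have exponential type at most $w=w(Y)$.

For real $t$, the matrix $UKU^*$ is Hermitian with spectrum in $[1/\Lambda,1/\lambda]$. It is thus within distance $M$ of a fixed multiple of the identity. Applying (2.2) to the bilinear forms of the difference gives $\|(UKU^*)'\|_{\rm op}\le Mw$. Equivalently,
$$\|\partial_uK+i(\Theta K-K\Theta)\|_{\rm op}\le Mw,\qquad\Theta=\operatorname{diag}\Big(\frac{\omega_j\epsilon_jb_j}{b_j^2+t^2}\Big).\tag{3.7}$$
Reversing all signs replaces $\Theta$ by $-\Theta$, and averaging gives (3.5).

Since $K(-x)=\overline{K(x)}$, the matrix $K(0)$ is real and $\partial_uK(0)$ is purely imaginary. At the origin, the $(j,k)$ entry in (3.7) is
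$$\partial_uK_{jk}(0)+i\Big(\frac{\omega_j\epsilon_j}{a_j}-\frac{\omega_k\epsilon_k}{a_k}\Big)K_{jk}(0).$$
Maximizing its modulus over $u$, $\omega_j$ and $\omega_k$ gives (3.6).

For equality, let $m_1$ and $m_2$ be even, and take the delay model
$$R_{12}(x)=\rho\,e^{-i\langle b,x\rangle},\qquad0<\rho<1,\quad b\in\mathbb R^d\setminus\{0\},\tag{3.8}$$
with the other components independent. The support of $q$ is $\{0,b,-b\}$, so $w=\|b\|$. Also $\kappa=1$, $M=\rho/(1-\rho^2)$ and $K_{12}=-Me^{-i\langle b,x\rangle}$. Equality holds in (3.5) for $u=b/\|b\|$, and in (3.6) for $(j,k)=(1,2)$. ∎

The case of zero width gives a complete classification.

**Corollary 3.3.** *A nondegenerate field with Matérn marginals and no twins is Markov if and only if:*

1. *all orders are integers;*
2. *$R$ is a constant real matrix;*
3. *every component of odd order is independent of all the others.*

*In particular, such a Markov field is a Bolin–Wallin field, and it is symmetric.*

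*Proof.* We have $0<w_0$, so Proposition 3.1 and Theorem 3.2 apply to a Markov field. By (3.5), $K$ equals the real matrix $K(0)$. By (3.6), $K_{jk}=0$ whenever $j\ne k$ and $m_j$ is odd, and the same then holds for $R$. Conversely, conditions 1–3 make $Q_{jk}=K_{jk}\sqrt{P_jP_k}$ a polynomial. ∎

For two components, the bound has a simple meaning in the spatial domain.

**Corollary 3.4.** *Let $Y$ be bivariate and nondegenerate, with Matérn marginals that are not twins. Suppose that $(1+\|h\|)C_{12}(h)$ is integrable and $\int C_{12}\ne0$. Define the mean lag $\bar h=\int hC_{12}(h)\,dh\big/\int C_{12}(h)\,dh$, and let $\rho=\sup|\gamma|$. Then*
$$w(Y)\ \ge\ \frac{|\gamma(0)|\,(1-\rho^2)}{\rho\,(1-\gamma(0)^2)}\Big(\|\bar h\|+\frac{\epsilon_1}{a_1}+\frac{\epsilon_2}{a_2}\Big).$$
*In particular, $w(Y)\ge\|\bar h\|$ if $|\gamma|$ is largest at frequency zero.*

*Proof.* We may assume $w(Y)<\infty$. We have $\bar h=i\nabla\gamma(0)/\gamma(0)$, $K_{12}=-\gamma/(1-|\gamma|^2)$ and $M=\rho/(1-\rho^2)$. Since $|\gamma|^2$ is even, $\|\nabla K_{12}(0)\|=\|\bar h\|\,|K_{12}(0)|$. Now apply (3.6). ∎

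**Remark 3.5 (Dependence on the dimension).** The bivariate model (1.1) has constant $|\gamma|$, mean lag $m_1/a_1-m_2/a_2$, and width zero. In the plane, with no twins, constant $|\gamma|$ forces a width at least as large as the mean lag. The delay model (3.8) has $\bar h=b$ and achieves exactly this.

**Remark 3.6 (Odd orders).** For $d=2$ and $\nu_j=2$, or $d=3$ and $\nu_j=3/2$, the order is $3$. Such a component is Markov by itself. By Corollary 3.3, it cannot be correlated with any other component of a nondegenerate, twin-free Markov Matérn field.

## 4. Asymmetric Markov models

We next show that neither the absence of twins nor nondegeneracy can be dropped.

### 4.1 Twin components

Let $\mathcal R$ be the ring of polynomials in $ix_1,\dots,ix_d$ with real coefficients. It has unique factorization, and $\#$ is an automorphism of it. Because $Q(-x)=\overline{Q(x)}$, a polynomial $Q$ has its entries in $\mathcal R$.

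**Theorem 4.1.** *Let $p=2$, let $L_1=L_2=L$, and let $m_1,m_2$ be integers of equal parity. The nondegenerate Markov fields with these Matérn marginals are exactly those with*
$$\gamma=\Psi/\Phi,\qquad|\Phi|^2-|\Psi|^2=L^n\ \text{ on }\mathbb R^d,\tag{4.1}$$
*where $0\le n\le\min(m_1,m_2)$ and $\Phi,\Psi\in\mathcal R$ have degree at most $n$. They include the asymmetric fields with*
$$\gamma(x)=\frac{\rho L(x)+i\langle\beta,x\rangle}{L(x)+i\langle\beta,x\rangle},\qquad-1<\rho<1,\quad\beta\in\mathbb R^d\setminus\{0\}.\tag{4.2}$$

*Proof.* Under (4.1), the function $1-|\gamma|^2=L^n/|\Phi|^2$ is bounded away from zero. The entries
$$Q_{jj}=|\Phi|^2L^{m_j-n},\qquad Q_{12}=-\Phi^\#\Psi\,L^{(m_1+m_2)/2-n}$$
are polynomials. So the field is nondegenerate and Markov.

Conversely, suppose the field is nondegenerate and Markov. By (1.2), we can write $g=T/L^n$ with $T\in\mathcal R$ and $n\ge0$ minimal, and then $n\le\min(m_1,m_2)$. Since $g$ is bounded, $\deg T\le2n$. Put $Z=-Q_{12}L^{n-(m_1+m_2)/2}$, so that $\gamma=Z/T$ and
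$$ZZ^\#=T\,(T-L^n).$$
Then $v(Z)\ge0$, so $Z\in\mathcal R$. If $n=0$, then $\gamma$ is a real constant and (4.1) holds with constants.

If $n\ge1$, the prime $L$ does not divide $T$. So $T$ and $T-L^n$ are coprime, and both are fixed by $\#$. Write $Z=\Phi^\#\Psi$, where $\Phi^\#$ collects the prime factors of $Z$ that divide $T$. Unique factorization gives $\Phi\Phi^\#=cT$ and $\Psi\Psi^\#=c^{-1}(T-L^n)$ for a constant $c$, which is positive because $T>0$ on $\mathbb R^d$. After rescaling, $c=1$. This yields (4.1) and the degree bounds.

Finally, $m_j>d/2\ge1$ allows $n=2$. Dividing the numerator and denominator of (4.2) by $\sqrt{1-\rho^2}$ gives a solution of (4.1), and its imaginary part is not identically zero. ∎

Adding independent components gives an asymmetric Markov field for any list of integer orders that contains twins. With Corollary 3.3, this proves the dichotomy stated in the introduction.

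**Remark 4.2 (An advective system).** For $m_1=m_2=2$, that is, for Whittle covariances in the plane or exponential covariances in $\mathbb R^3$, the field (4.2) solves
$$(a^2-\Delta)Y_1+\beta\cdot\nabla(Y_1-Y_2)=\mathcal W_1,\qquad(a^2-\Delta)Y_2=\mathcal W_2 .$$
Here $\mathcal W_1$ and $\mathcal W_2$ are white noises with unit spectral density and correlation $\rho$. Advecting the difference of the components creates asymmetry, yet both marginals remain exactly isotropic Matérn for every $\beta$.

### 4.2 Degenerate coherence

Let $m_1,m_2$ be even and $a_1,a_2$ arbitrary. Take Matérn marginals and
$$\gamma(x)=\frac{i\langle\beta,x\rangle}{1+i\langle\beta,x\rangle},\qquad\beta\ne0.$$
Then $K_{11}=K_{22}=1+\langle\beta,x\rangle^2$ and $K_{12}=-i\langle\beta,x\rangle(1-i\langle\beta,x\rangle)$. Thus $Q$ is a polynomial, and the field is Markov and asymmetric. Its coherence tends to one at high frequencies in almost every direction.

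## 5. Models with approximate Matérn marginals

A modeler may accept a small error in the marginals to keep the Markov property. We now determine how much asymmetry this buys.

Fix pairwise distinct $a_j$, integers $m_j>d/2$, and $0<\lambda<1$. Let $\mathcal M(\eta)$ be the class of Markov fields with
$$R(x)\succeq\lambda I_p,\qquad|f_{jj}(x)P_j(x)-1|\le\eta\qquad\text{for all }j\text{ and almost all }x .$$
We measure asymmetry by
$$\alpha(Y)=\max_{j,k}\ \sup_h|C_{jk}(h)-C_{jk}(-h)|.$$
Let $m_*$ be the largest even order if at least two of the orders are even, and let $m_*=2$ otherwise. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $\lambda$, the $a_j$ and the $m_j$.

**Theorem 5.1.** *For all sufficiently small $\eta>0$,*
$$\sup_{Y\in\mathcal M(\eta)}\alpha(Y)\asymp\eta^{1/m_*}.$$
*Moreover, if $m_j$ is odd, every $Y\in\mathcal M(\eta)$ has $\sup_x|R_{jk}(x)|\lesssim\sqrt\eta$ for all $k\ne j$.*

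### 5.1 Approximate divisibility

We need a quantitative substitute for the valuation. All polynomials below have degree bounded in terms of the orders, and $\|F\|$ is a fixed multiple of the largest modulus of a coefficient of $F$.

Let $V_l$ be the quadric $\{L_l=0\}$ and $B_l=\{z\in V_l:\|z\|\le2a_l\}$. Expand $F((1+t)z)=\sum_kt^kF_k(z)$. For $0<r\le1$ and $n\ge1$, define
$$\|F\|_{l,r}=\max_{z\in B_l,\ |t|\le r}|F((1+t)z)|,\qquad[F]_{l,n}=\max_{k<n}\ \max_{z\in B_l}|F_k(z)|,$$
where $t$ is complex. Part (iii) below is an analytic form of Gauss's lemma.

**Lemma 5.2.** *For polynomials of bounded degree, and uniformly in $r$:*

(i) *$[F]_{l,n}=0$ if and only if $L_l^n$ divides $F$. Also, $[FG]_{l,n}\lesssim[F]_{l,n}\|G\|$.*

(ii) *$[F]_{l,n}\le r^{1-n}\|F\|_{l,r}$ and $\|F\|_{l,r}\lesssim[F]_{l,n}+r^n\|F\|$.*

(iii) *$\|F^\#\|_{l,r}=\|F\|_{l,r}$ and $\|FG\|_{l,r}\asymp\|F\|_{l,r}\|G\|_{l,r}$.*

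(iv) *If $\deg F\le N$, then $F$ is within $O(\max_l[F]_{l,n_l})$ of a polynomial of degree at most $N$ that is divisible by $\prod_lL_l^{n_l}$.*

*Proof.* The set $B_l$ has nonempty interior in the connected manifold $V_l$. So a polynomial vanishing on $B_l$ vanishes on $V_l$ and is divisible by $L_l$. Since $L_l((1+t)z)=-a_l^2t(2+t)$ for $z\in V_l$, the first claim of (i) follows. The second follows by multiplying the expansions. Part (ii) consists of Cauchy's estimate and the triangle inequality.

The first claim of (iii) holds because $B_l$ is invariant under conjugation. For the second, regard $(z,\tau)\mapsto F((1+r\tau)z)$ as a polynomial function on $V_l\times\mathbb C$. Such functions of bounded degree form a finite-dimensional space that does not depend on $r$. The maximum over $B_l\times\{|\tau|\le1\}$ is a norm on it. By connectedness, a product of two nonzero elements is nonzero. Compactness of the unit sphere then bounds the norm of a product of unit vectors from below. The upper bound is clear.

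For (iv), a seminorm on a finite-dimensional space is equivalent to the distance from its kernel. Part (i) identifies the kernel, because the $L_l$ are pairwise coprime. ∎

### 5.2 Proof of Theorem 5.1

*The upper bound.* Let $\eta\le1/2$ and $Y\in\mathcal M(\eta)$. Then $f$ lies between two constant multiples of $\operatorname{diag}(1/P_j)$, and $Q$ is a polynomial. Write
$$\Pi=\prod_jP_j,\qquad D=\det Q,\qquad A=Df=\operatorname{adj}Q .$$
On $\mathbb R^d$ we have $|Q_{jk}|\lesssim\sqrt{P_jP_k}$, $D\asymp\Pi$ and $|A_{jk}|\lesssim\Pi/\sqrt{P_jP_k}$. So all these polynomials have bounded coefficients, and
$$\deg D\le\deg\Pi,\qquad\deg A_{jk}\le\deg\Pi-m_j-m_k.\tag{5.1}$$
Scale the coefficient norm so that $\|A_{jk}\|\le1$ throughout $\mathcal M(1/2)$. Note that $A_{kj}=A_{jk}^\#$.

*Step 1: the diagonal.* The marginal condition gives $|A_{jj}P_j-D|\lesssim\eta\Pi$ on $\mathbb R^d$, so $\|A_{jj}P_j-D\|\lesssim\eta$. Hence $[D]_{j,m_j}\lesssim\eta$ for every $j$. By Lemma 5.2(iv) and (5.1), there is a constant $c_0$ with
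$$\|D-c_0\Pi\|\lesssim\eta,\qquad\|A_{jj}-c_0\Pi/P_j\|\lesssim\eta.\tag{5.2}$$
Evaluation at the origin shows that $|c_0|\asymp1$ for small $\eta$. Since $\Pi/P_l$ is a nonzero constant on $V_l$, we obtain
$$\|A_{ll}\|_{l,r}\gtrsim1,\qquad[A_{kk}]_{l,m_l}\lesssim\eta\quad(k\ne l).$$

*Step 2: the off-diagonal entries.* For $j,k\ne l$, Jacobi's identity says that $A_{jk}A_{ll}-A_{jl}A_{lk}$ is $D$ times a signed minor of $Q$. Therefore
$$[A_{jk}A_{ll}-A_{jl}A_{lk}]_{l,m_l}\lesssim\eta.\tag{5.3}$$
Taking $j=k$ gives $[A_{kl}A_{kl}^\#]_{l,m_l}\lesssim\eta$. By Lemma 5.2(ii) and (iii),
$$\|A_{lk}\|_{l,r}^2=\|A_{kl}\|_{l,r}^2\lesssim\eta+r^{m_l}\|A_{kl}\|^2.\tag{5.4}$$
For distinct $j,k,l$, the same parts of the lemma give
$$\|A_{jk}\|_{l,r}\lesssim\|A_{jl}\|_{l,r}\|A_{lk}\|_{l,r}+\eta+r^{m_l}\big(\|A_{jk}\|+\|A_{jl}\|\big).\tag{5.5}$$

Fix $j$, and take any $\sigma\in[\sqrt\eta,1]$ with $\sigma\ge\max_{k\ne j}\|A_{jk}\|$. Put $r_l=(\eta/\sigma^2)^{1/m_l}$. For $k\ne j$, (5.4) and (5.5) yield
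$$\|A_{jk}\|_{l,r_l}\lesssim\begin{cases}\sigma\,r_l^{m_l/2},&l\in\{j,k\},\\ \sigma\,r_l^{m_l},&l\notin\{j,k\}.\end{cases}$$
Let $n_l=\lceil m_l/2\rceil$ for $l\in\{j,k\}$, and $n_l=m_l$ otherwise. By Lemma 5.2(ii),
$$[A_{jk}]_{l,n_l}\lesssim\sigma\,r_l^{1/2}\ \text{ for all }l,\qquad[A_{jk}]_{l,n_l}\lesssim\sigma\,r_l\ \text{ if }m_l\text{ is even}.\tag{5.6}$$

*Step 3: $m_j$ is odd.* The degree of $\prod_lL_l^{n_l}$ then exceeds the bound on $\deg A_{jk}$ in (5.1). So Lemma 5.2(iv) gives
$$\max_{k\ne j}\|A_{jk}\|\lesssim\sigma\max_lr_l^{1/2}.$$
If the left side is at least $\sqrt\eta$, take $\sigma$ equal to it. Then $\max_lr_l\gtrsim1$, that is, $\sigma^2\lesssim\eta$. In all cases,
$$\|A_{jk}\|\lesssim\sqrt\eta\qquad(k\ne j).\tag{5.7}$$
By (5.1) and $D\asymp\Pi$, this gives $|f_{jk}|\lesssim\sqrt\eta/\sqrt{P_jP_k}$. The last claim of the theorem follows. Integration also gives $|C_{jk}|\lesssim\sqrt\eta\le\eta^{1/m_*}$.

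*Step 4: $m_j$ and $m_k$ are even.* Take $\sigma=1$. If $m_l$ is even, (5.6) gives $[A_{jk}]_{l,n_l}\lesssim\eta^{1/m_*}$.

If $m_l$ is odd, then $l\notin\{j,k\}$, and (5.7) gives $\|A_{jl}A_{lk}\|\lesssim\eta$. By (5.2) and (5.3), $[A_{jk}\Pi/P_l]_{l,m_l}\lesssim\eta$. The seminorms $F\mapsto[F\Pi/P_l]_{l,m_l}$ and $F\mapsto[F]_{l,m_l}$ have the same kernel, so they are equivalent. Thus $[A_{jk}]_{l,n_l}\lesssim\eta$.

By Lemma 5.2(iv) and (5.1), $A_{jk}$ is within $O(\eta^{1/m_*})$ of a constant multiple of $\Pi/\sqrt{P_jP_k}$. This polynomial is even, and so is $D$. Hence
$$|f_{jk}(x)-f_{jk}(-x)|\lesssim\eta^{1/m_*}\big/\sqrt{P_j(x)P_k(x)} .$$
Integrating completes the proof that $\alpha(Y)\lesssim\eta^{1/m_*}$.

*The matching examples.* We couple two components and take the others to be independent Matérn fields.

Suppose first that two orders are even, and label them so that $m_1=m_*=2n$ and $m_2$ is even. We use the filter of Butterworth (1930). Let $\mathcal B$ be the real polynomial of degree $n$ with $\mathcal B(0)=1$ whose roots are the roots of $1+(-z^2)^n$ in the left half-plane. Then $|\mathcal B(it)|^2=1+t^{2n}$ for real $t$, and $\mathcal B'(0)>0$.

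For small $\tau>0$, put $t(x)=\tau x_1/L_1(x)$ and $\rho=(1-\lambda)/2$. Define
$$Q_{jj}=\frac{P_j}{1-\rho^2}\quad(j=1,2),\qquad Q_{12}=\overline{Q_{21}}=-\frac{\rho\,\mathcal B(it)\sqrt{P_1P_2}}{1-\rho^2}.$$
These are polynomials, because $L_1^n\mathcal B(it)$ is one. Inversion gives
$$R_{12}=\rho\,\mathcal B(it),\qquad f_{jj}P_j=\frac{1-\rho^2}{1-\rho^2-\rho^2t^{2n}}=1+O(\tau^{m_*}).$$
So the field lies in $\mathcal M(\eta)$ when $\tau$ is a small constant times $\eta^{1/m_*}$. Uniformly in $x$,
$$\Im f_{12}=\big(\rho\,\mathcal B'(0)\,\tau x_1/L_1+O(\tau^2)\big)\big/\sqrt{P_1P_2}.$$
The function $C_{12}(h)-C_{12}(-h)$ is the Fourier transform of $2i\Im f_{12}$. Hence $\alpha\gtrsim\tau$.

If fewer than two orders are even, take $Q_{jj}=P_j$ and $Q_{12}=\overline{Q_{21}}=-i\tau x_1$. With $t=\tau x_1/\sqrt{P_1P_2}$, we get $R_{12}=it$ and $f_{jj}P_j=1/(1-t^2)=1+O(\tau^2)$ for $j=1,2$. Again $\alpha\gtrsim\tau$, now with $\tau\asymp\sqrt\eta$. ∎

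**Remark 5.3 (Interpretation).** For two planar fields with $\nu_1=\nu_2=1$ and different ranges, asymmetry $\alpha$ costs a marginal error of order $\alpha^2$. If one smoothness is raised to $\nu_1=3$, the cost falls to order $\alpha^4$. If it is raised only to $\nu_1=2$, the cost stays at order $\alpha^2$, and symmetric dependence becomes equally expensive.

## 6. Discussion and extensions

The Markov structure of the one-dimensional YSH models does not extend to $d\ge2$ for general marginal parameters, under any construction. An asymmetric model must have twin components, degenerate coherence, positive Markov width, or inexact marginals. Each of these four options suffices for suitable orders. We close with the limits of our results.

### 6.1 Larger widths and odd orders

For $p\ge3$, Theorem 3.2 bounds the width from below only up to $w_0$. The cap enters only in Step 2 of Proposition 3.1, and we do not know whether it is needed. We also have not shown that the terms $\epsilon_j/a_j$ in (3.6) are sharp.

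### 6.2 Twins and near twins

Theorem 4.1 is a classification only for $p=2$. The constants in Theorem 5.1 depend on the gaps between the ranges, and the fields (4.2) show that the upper bound cannot hold uniformly as two components become twins. The rate of this transition remains open.

## References

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bolin, D. and Wallin, J. (2020). Multivariate type G Matérn stochastic partial differential equation random fields. *J. R. Stat. Soc. B* 82, 215–239.

Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* 7, 536–541.

Dey, D., Manna, A. and Geoga, C. J. (2026). Bigraphical Matérn–Whittle (BMW) processes for fast inference of big multivariate spatial data on general domains. arXiv:2609.01950.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

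Hu, X., Simpson, D., Lindgren, F. and Rue, H. (2013). Multivariate Gaussian random fields using systems of stochastic partial differential equations. arXiv:1307.1379.

Künsch, H. (1979). Gaussian Markov random fields. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 26, 53–73.

Li, B. and Zhang, H. (2011). An approach to modeling asymmetric multivariate spatial covariance structures. *J. Multivariate Anal.* 102, 1445–1453.

Lindgren, F., Rue, H. and Lindström, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73, 423–498.

Peruzzi, M. (2026). Partial correlation networks of Gaussian processes. arXiv:2604.09953.

Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Arch. Ration. Mech. Anal.* 43, 367–391.

Rozanov, Yu. A. (1982). *Markov Random Fields*. Springer.

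Yarger, D. (2026). Connecting reflective asymmetries in multivariate spatial and spatio-temporal covariances. arXiv:2601.20132.

Yarger, D., Stoev, S. and Hsing, T. (2023). Multivariate Matérn models – a spectral approach. arXiv:2309.02584.

## Appendix A. Proof of Proposition 2.2

The map $Z\mapsto\mathbb E[Y(\cdot)Z]$ is an isometry from the Gaussian space of $Y$ onto its reproducing kernel Hilbert space $\mathcal H$. This space consists of the $\mathbb R^p$-valued functions
$$F(s)=\int e^{i\langle s,x\rangle}\hat F(x)\,dx\qquad\text{with}\qquad\|F\|_{\mathcal H}^2=\int\hat F^*Q\hat F\,dx<\infty .$$
Its elements are continuous, and they lie in $L^2$ because $f$ is bounded. Since $Q$ is polynomially bounded, $\mathcal H$ contains every function that belongs to all $L^2$ Sobolev spaces. For two such functions,
$$\langle F,G\rangle_{\mathcal H}=(2\pi)^{-d}\int G^\top(q*F)\,ds.\tag{A.1}$$

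Let $\mathcal H_B$ be the subspace of functions that vanish on a set $B$. It corresponds to the orthogonal complement of the span of $Y$ on $B$. Put
$$B_-=\{\langle s,u\rangle\le\delta\},\qquad B_+=\{\langle s,u\rangle\ge0\},\qquad B_0=B_-\cap B_+ .$$
The conditional independence in Definition 2.1 says that the spans of $Y$ on $B_-$ and $B_+$ are orthogonal after the span on $B_0$ is projected out. Together the two spans generate the whole Gaussian space. Taking orthogonal complements, the condition becomes the orthogonal decomposition
$$\mathcal H_{B_0}=\mathcal H_{B_-}\oplus\mathcal H_{B_+}.\tag{A.2}$$

Suppose that (A.2) holds. By (A.1), $q*F$ vanishes on $\{\langle s,u\rangle>\delta\}$ for every test function $F$ supported in $\{\langle s,u\rangle<0\}$. Letting $F$ approach a point mass at the origin, in each coordinate, shows that $q$ vanishes on that half-space. If this holds for all $u$, then $q$ is supported in the ball of radius $\delta$.

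Conversely, suppose that $q$ is supported in a ball of radius $r<\delta$ about the origin. Let $F\in\mathcal H_{B_0}$, and let $F_-$ and $F_+$ be its parts on the two sides of the slab. Take smooth probability densities $\chi_n$ supported in the ball of radius $1/n$. The functions $F_\pm*\chi_n$ belong to all Sobolev spaces, and for large $n$ their supports are more than $r$ apart. They are therefore orthogonal by (A.1), and
$$\|F_-*\chi_n\|_{\mathcal H}^2+\|F_+*\chi_n\|_{\mathcal H}^2=\|F*\chi_n\|_{\mathcal H}^2\le\|F\|_{\mathcal H}^2 .$$
Fatou's lemma gives $F_\pm\in\mathcal H$, and dominated convergence shows that they are orthogonal. This proves (A.2).

Finally, a distribution is supported at the origin exactly when its Fourier transform is a polynomial. ∎
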